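# A short proof that Shannon optimal priors on regular iid experiments converge weakly to Jeffreys' prior

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In 1998, H.R. Scholl derived from the asymptotics of B.S. Clarke and A.R. Barron that Shannon optimal priors on regular iid product experiments tend weakly to Jeffreys' prior. We give a simpler proof, which does not assume those asymptotics. A midpoint argument shows that optimal priors converge to any fixed prior that is asymptotically optimal. One Laplace approximation, for the likelihood raised to a power $s<1$, shows that Jeffreys' prior is such a prior. We assume identifiability and positive definite Fisher information on a compact parameter set of positive volume. On a neighbourhood of this set we assume one continuous derivative of the densities and finite, continuous score moments of an order above two.

*Keywords*: Jeffreys' prior, Shannon optimal priors, channel capacity, Hellinger distance, tempered likelihood

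## 1. INTRODUCTION

In 1956 Lindley proposed to measure the value of an experiment by the mutual information between parameter and data. Bernardo (1979) built his reference priors on maximizing this quantity, and predicted that large regular experiments would lead to Jeffreys' prior. Ibragimov and Has'minskii (1973) and Clarke and Barron (1990) studied the asymptotic information for a fixed smooth prior. Clarke and Barron (1994) proved that Jeffreys' prior attains the capacity up to $o(1)$.

The maximizers themselves change with the sample size and are often discrete. Their weak convergence is Theorem 5 of Scholl (1998), whose proof is the only one known to us in this generality. It combines a Kuhn–Tucker characterization of optimal priors with Clarke and Barron's theorem, applied to the experiment and to its sub-experiments. It then identifies each limit point on its continuity sets, treating Dirac limits separately.

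We replace this argument by a few lines (Theorem 1), which need only the asymptotic optimality of Jeffreys' prior on the whole parameter set. So that no difficulty is left in a citation, we also prove that optimality directly. Raising the likelihood to a power $s<1$ allows dominated convergence over all parameter values at once. No estimators, tests or second derivatives are needed.

Several ingredients are borrowed. Identity (1) below goes back to Topsøe (1967), and inequality (2) is the device of Haussler and Opper (1997). It is known that nearly optimal inputs have nearly optimal outputs; see Shamai and Verdú (1997) and, for the binomial Jeffreys mixture, Favano et al. (2026). Our use of the Stone–Weierstrass theorem is the usual uniqueness argument for mixtures of product measures, cf. Hewitt and Savage (1955). Tempered likelihoods appear in Walker and Hjort (2001), and our handling of likelihood integrals follows Ibragimov and Has'minskii (1981). What we add is the combination, in which one estimate yields both the lower bound on the information and the upper bound on the capacity.

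Section 2 contains two elementary facts about information. Section 3 gives the midpoint argument, and section 4 proves the main theorem. The last section discusses its scope.

## 2. INFORMATION THEORETIC PRELIMINARIES

Let $\Theta\subset\mathbb R^d$ be compact. Let the distributions $P_\theta$ on $(X,\mathcal X)$ have jointly measurable densities $f_\theta$ with respect to a $\sigma$-finite measure $\mu$. We write $P_\theta^n$, $f_\theta^n$ and $E_\theta$ for the law, density and expectation of $n$ independent observations. A prior $\varphi$ on $\Theta$ gives the mixture $P_\varphi^n=\int P_\theta^n\,\varphi(d\theta)$, with density $p_\varphi^n$. The Kullback Leibler distance is denoted by $\mathbb K$.

**Definition 1:** *The* **information rate** *and the* **capacity** *are*
$$\mathcal I_n(\varphi):=\int\mathbb K(P_\theta^n,P_\varphi^n)\,\varphi(d\theta),\qquad \mathcal C_n:=\sup_\varphi\mathcal I_n(\varphi).$$
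*A prior is* **optimal** *for sample size $n$ if it attains $\mathcal C_n$. A sequence $(\varphi_n)$ is* **asymptotically optimal** *if $\mathcal C_n$ is eventually finite and $\mathcal C_n-\mathcal I_n(\varphi_n)\to0$.*

Scholl writes $\mathcal I_n$ as a difference of entropies, which is the same quantity whenever these are finite.

**Lemma 1:** *For every prior $\varphi$, every distribution $Q$ on $X^n$ with a $\mu^n$-density $q$, and every $0<s\le1$,*
$$\int\mathbb K(P_\theta^n,Q)\,\varphi(d\theta)=\mathcal I_n(\varphi)+\mathbb K(P_\varphi^n,Q),\tag{1}$$
$$\mathcal I_n(\varphi)\ge-\int E_\theta\Big[\log\int\big(f_u^n/f_\theta^n\big)^s\,\varphi(du)\Big]\varphi(d\theta).\tag{2}$$
*In particular, $\mathcal C_n\le\sup_{\theta\in\Theta}\mathbb K(P_\theta^n,Q)$.*

**Proof:** Put $f=f_\theta^n$ and $p=p_\varphi^n$, and take expectations under the joint law of parameter and data. For (1), integrate $\log(f/q)=\log(f/p)+\log(p/q)$. For (2), put $m=\int(f_u^n)^s\varphi(du)$ and $R=(f^s/m)/(f/p)$. Then
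$$ER\le\int_{\{m>0\}}\frac pm\int (f_\theta^n)^s\,\varphi(d\theta)\,d\mu^n\le1,$$
and we integrate $\log(f^s/m)\le\log(f/p)+R-1$. Each logarithm integrated here has an integrable negative part, because the reciprocal of its argument has expectation at most one. ■

## 3. ASYMPTOTICALLY OPTIMAL PRIORS ON PRODUCT EXPERIMENTS

The first half of the proof requires no differentiability.

**Theorem 1:** *Let $\theta\mapsto P_\theta$ be one-to-one and continuous in total variation on the compact set $\Theta$. If a fixed prior $w$ and a sequence $(\varphi_n)$ are both asymptotically optimal, then $\varphi_n$ converges weakly to $w$.*

**Proof:** Let $\lambda_n=\frac12(\varphi_n+w)$ and $Q_n=P^n_{\lambda_n}$. Apply (1) to $\varphi_n$ and to $w$, and add. Since $\mathcal I_n(\lambda_n)\le\mathcal C_n$,
$$\mathbb K(P^n_{\varphi_n},Q_n)+\mathbb K(P^n_w,Q_n)=2\mathcal I_n(\lambda_n)-\mathcal I_n(\varphi_n)-\mathcal I_n(w)\longrightarrow0 .$$
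By Pinsker's inequality, $P^n_{\varphi_n}-P^n_w$ tends to zero in total variation. Evaluating on $A_1\times\dots\times A_k\times X^{n-k}$, for fixed $A_1,\dots,A_k\in\mathcal X$, gives
$$\int\prod_{i=1}^kP_\theta(A_i)\,\varphi_n(d\theta)\longrightarrow\int\prod_{i=1}^kP_\theta(A_i)\,w(d\theta).$$
These integrands span an algebra of continuous functions that contains the constants and separates points. By the Stone–Weierstrass theorem it is dense in $C(\Theta)$. ■

For a reader who grants Clarke and Barron's expansions of the capacity and of the information rate of Jeffreys' prior, as Scholl does, the proof ends here. The next section derives both expansions.

## 4. CONVERGENCE TO JEFFREYS' PRIOR

Let $S_\theta=\nabla_\theta\log f_\theta$ be the score, set to zero where $f_\theta=0$. Let $I(\theta)=\int S_\theta S_\theta^T\,dP_\theta$ be the Fisher information.

**Conditions 1:**

1. *The compact set $\Theta$ has positive Lebesgue measure, and the densities $f_\theta$ are defined on an open set $\Omega\supset\Theta$.*
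2. *The map $\theta\mapsto f_\theta(x)$ is continuously differentiable on $\Omega$, for all $x$ outside a set that is null for every $P_\theta$. For each coordinate $k$ there is a $\xi>0$ such that $\int|S_{\theta,k}|^{2+\xi}dP_\theta$ is finite and continuous on $\Omega$.*
3. *$I(\theta)$ is positive definite for $\theta\in\Theta$.*
4. *The map $\theta\mapsto P_\theta$ is one-to-one on $\Theta$.*

We discard the null set. The open set $\Omega$ is implicit in Scholl's paper. He differentiates at every point of $\Theta$, takes suprema over full balls about these points, and invokes Clarke and Barron's theorem, which concerns compact sets interior to the parameter space. With this reading, his hypotheses imply ours. His assumptions on second derivatives and on uniform integrability are not needed.

Put $g=\sqrt{\det I}$, which is continuous by Lemma 2 below, and $V=\int_\Theta g\,d\theta>0$. Jeffreys' prior $w^*$ has density $g/V$ on $\Theta$.

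**Theorem 2:** *Under Conditions 1, every sequence of optimal priors converges weakly to $w^*$. The same holds for every asymptotically optimal sequence.*

We prepare the proof with two lemmas. Let $U_\varepsilon$ be the closed $\varepsilon$-neighbourhood of $\Theta$, and put
$$Z_{n,\theta}(h)=\frac{f^n_{\theta+h/\sqrt n}}{f^n_\theta},\qquad\Delta_{n,\theta}=\frac1{\sqrt n}\sum_{i=1}^nS_\theta(x_i).$$
The first lemma is textbook material on Hellinger distance and Le Cam's local asymptotic normality; see Bickel et al. (1993), section 2.1, or van der Vaart (1998), chapter 7. We include the standard proof for completeness.

**Lemma 2:** *Under Conditions 1, $I$ is continuous on $\Omega$, and the following holds.*

1. *There are $a,b,\varepsilon_0>0$ with $U_{\varepsilon_0}\subset\Omega$ such that, whenever $\theta\in\Theta$ and $\theta+h/\sqrt n\in U_{\varepsilon_0}$,*
$$1-b|h|^2\le E_\theta\sqrt{Z_{n,\theta}(h)}\le e^{-a|h|^2}.\tag{3}$$
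2. *Let $\theta_n\to\theta$ in $\Theta$. Under $P^n_{\theta_n}$, $\Delta_{n,\theta_n}$ converges in law to $N(0,I(\theta))$, and for each fixed $h$,*
$$\log Z_{n,\theta_n}(h)=h^T\Delta_{n,\theta_n}-\tfrac12h^TI(\theta)h+o_P(1).\tag{4}$$

**Proof:** Put $\psi_\theta=\sqrt{f_\theta}$ and $\dot\psi_\theta=\frac12S_\theta\psi_\theta$. Let $\alpha=2+\xi$ and $1/\alpha+1/\beta=1/2$. As $u\to\theta$, the functions $S_{u,k}f_u^{1/\alpha}$ and $f_u^{1/\beta}$ converge pointwise on $\{f_\theta>0\}$, and their norms in $L^\alpha(\mu)$ and $L^\beta(\mu)$, respectively, converge. By Fatou's lemma and the Riesz–Scheffé lemma, they converge in these spaces. By Hölder's inequality, $\dot\psi$ is therefore continuous in $L^2(\mu)$, and so $I$ is continuous.

For small $t$ we have $\psi_{\theta+t}-\psi_\theta=\int_0^1t^T\dot\psi_{\theta+rt}\,dr$ almost everywhere. To see this, differentiate $\sqrt{f+\eta}$ along the segment and let $\eta\downarrow0$ by dominated convergence, noting that $\nabla f=0$ where $f=0$. Thus $\psi$ is a $C^1$ map into $L^2(\mu)$. Differentiating $\|\psi_\theta\|^2=1$ gives $E_\theta S_\theta=0$.

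For point 1, let $H(u,\theta)=\frac12\|\psi_u-\psi_\theta\|^2$. Consider sequences $u_m\ne\theta_m$, with $\theta_m\in\Theta$, converging to points $u,\theta\in\Theta$, such that the directions of $u_m-\theta_m$ converge to a unit vector $v$. The ratio $H(u_m,\theta_m)/|u_m-\theta_m|^2$ tends to $H(u,\theta)/|u-\theta|^2$ if $u\neq\theta$, and to $\frac18v^TI(\theta)v$ otherwise. Both limits are positive and finite. By compactness there are $a,b,\varepsilon_0>0$ with
$$a|u-\theta|^2\le H(u,\theta)\le b|u-\theta|^2\qquad(\theta\in\Theta,\ u\in U_{\varepsilon_0}).$$
Now (3) follows from $E_\theta\sqrt{Z_{n,\theta}(h)}=(1-H(\theta+h/\sqrt n,\theta))^n$.

For point 2, the bounded moments make $|S_{\theta_n}|^2$ uniformly integrable under $P_{\theta_n}$, so Lindeberg's theorem gives the normal limit. Put $u_n=\theta_n+h/\sqrt n$, $T_i=(\psi_{u_n}/\psi_{\theta_n})(x_i)-1$ and $\sigma^2=h^TI(\theta)h$. Since $\psi$ is $C^1$,
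$$E\big(\sqrt n\,T_1-\tfrac12h^TS_{\theta_n}(x_1)\big)^2\to0,\qquad nET_1=-nH(u_n,\theta_n)\to-\sigma^2/8.$$
Computing mean and variance gives $\sum T_i-\frac12h^T\Delta_{n,\theta_n}\to-\sigma^2/8$ in probability. Also $nT_1^2$ is uniformly integrable, so $\sum T_i^2\to\sigma^2/4$ and $\max|T_i|\to0$ in probability. Inserting these limits into
$$\log Z_{n,\theta_n}(h)=2\sum\log(1+T_i)=2\sum T_i-(1+o_P(1))\sum T_i^2$$
proves (4). ■

The second lemma is the Laplace approximation. Fix $0<\varepsilon\le\varepsilon_0$, write $U=U_\varepsilon$, and define
$$W_n(s,\theta):=n^{d/2}\int_U\big(f_u^n/f_\theta^n\big)^sg(u)\,du,\qquad F_n(s,\theta):=E_\theta\log W_n(s,\theta).$$

**Lemma 3:** *Under Conditions 1, for $\frac12\le s<1$ and uniformly in $\theta\in\Theta$,*
$$F_n(s,\theta)\longrightarrow F(s):=\frac d2\Big(\log\frac{2\pi}s+s\Big).$$

**Proof:** By compactness it suffices to prove convergence along each sequence $\theta_n\to\theta$ in $\Theta$. We work under $P^n_{\theta_n}$, abbreviate to $W_n,Z_n,\Delta_n$, and write $I=I(\theta)$. With $g_n(h)=(g1_U)(\theta_n+h/\sqrt n)$ we have
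$$W_n=\int Z_n(h)^sg_n(h)\,dh,$$
the integrand being zero where $g_n$ is. Note that $g_n\to g(\theta)>0$ uniformly on bounded sets. Hölder's inequality, $EZ_n(h)\le1$ and (3) give
$$EZ_n(h)^sg_n(h)\le\big(E\sqrt{Z_n(h)}\big)^{2-2s}g_n(h)\le e^{-2a(1-s)|h|^2}\max_Ug.\tag{5}$$

*Convergence in law.* Put $\tilde Z_n(h)=\exp(h^T\Delta_n-\frac12h^TIh)$ and
$$\tilde W_n:=\int\tilde Z_n(h)^sg(\theta)\,dh=(2\pi/s)^{d/2}\exp\big(\tfrac s2\Delta_n^TI^{-1}\Delta_n\big).$$
For fixed $M$ let
$$D_n(h)=1_{\{|\Delta_n|\le M\}}\,\big|Z_n(h)^sg_n(h)-\tilde Z_n(h)^sg(\theta)\big|.$$
For each $h$, $D_n(h)$ tends to zero in probability by (4), and is bounded in $L^{1/s}$ with $1/s>1$. Hence $ED_n(h)\to0$. Moreover, $ED_n(h)$ is at most the right side of (5) plus $g(\theta)e^{s(M|h|-h^TIh/2)}$. Dominated convergence gives $E\int D_n(h)\,dh\to0$.

As $M$ is arbitrary and $\Delta_n$ is tight, $W_n-\tilde W_n\to0$ in probability. So $\log W_n$ converges in law to $\frac d2\log\frac{2\pi}s+\frac s2\chi_d^2$, whose mean is $F(s)$.

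*Uniform integrability.* By (5), $EW_n$ is bounded, so the upper tail of $\log W_n$ decays exponentially, uniformly in $n$. For the lower tail, take $n$ so large that $g_n\ge g(\theta)/2$ on the unit ball. On that ball, (3) gives
$$E\big|1-\sqrt{Z_n(h)}\big|\le\big(2-2E\sqrt{Z_n(h)}\big)^{1/2}\le\sqrt{2b}\,|h|.$$
Let $B_r$ be the ball about $0$ of radius $r\le1$. By Markov's inequality, the average of $|1-\sqrt{Z_n}|$ over $B_r$ exceeds $\frac14$ with probability at most $4\sqrt{2b}\,r$. Since $z^s\ge1-2|1-\sqrt z|$ for all $z\geq0$, it follows that
$$P\big(W_n<\tfrac14g(\theta)\operatorname{vol}(B_1)\,r^d\big)\le4\sqrt{2b}\,r.$$
So the lower tail of $\log W_n$ also decays exponentially, uniformly in large $n$, and the means converge. ■

**Proof of Theorem 2:** Fix $\frac34\le s<1$. Since $\Theta\subset U$, inequality (2) and Lemma 3 give
$$\mathcal I_n(w^*)\ge\tfrac d2\log n+\log V-F(s)+o(1).\tag{6}$$

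For the capacity, let $V_\varepsilon=\int_Ug\,du$ and $Q=V_\varepsilon^{-1}\int_UP_u^n\,g(u)\,du$. Then
$$\mathbb K(P_\theta^n,Q)=\tfrac d2\log n+\log V_\varepsilon-F_n(1,\theta).$$
The Cauchy–Schwarz inequality gives $W_n(s,\theta)^2\le W_n(1,\theta)\,W_n(2s-1,\theta)$. Hence, for large $n$,
$$F_n(1,\theta)\ge2F_n(s,\theta)-F_n(2s-1,\theta).$$
Lemmas 1 and 3 now yield
$$\mathcal C_n\le\tfrac d2\log n+\log V_\varepsilon-2F(s)+F(2s-1)+o(1).\tag{7}$$

In (6) and (7) let $n\to\infty$, then $s\uparrow1$, then $\varepsilon\downarrow0$. We have $F(s)\to\frac d2\log(2\pi e)$, and $V_\varepsilon\to V$ because $\Theta$ is closed. As $\mathcal I_n(w^*)\le\mathcal C_n$, both quantities equal
$$\frac d2\log\frac n{2\pi e}+\log V+o(1).$$
Thus $w^*$ is asymptotically optimal, and so is every sequence of optimal priors. The parametrization is continuous in total variation by Scheffé's lemma, and Theorem 1 completes the proof. ■

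## 5. CONCLUSION

Theorem 2 does not require exact maximizers. Under Conditions 1, numerically computed priors also tend to Jeffreys' prior, provided their information rates are within $o(1)$ of the capacity. No regularity of the boundary of $\Theta$ is used. The proof gives no rate of convergence.

Conditions 1 exclude parameter sets that reach a singular boundary of the model, but Theorem 1 still applies whenever asymptotic optimality is known. An example is the Bernoulli family on all of $[0,1]$. Favano et al. (2026) prove that the information rate of the Beta$(\frac12,\frac12)$ prior is within $o(1)$ of the capacity. By Theorem 1, the optimal priors converge weakly to that law.
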